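\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Exact conditions for LASSO selection of conditional main effects under the equicorrelated latent model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which models of main effects and conditional main effects (CMEs) the LASSO selects consistently. We use the latent model of Mak and Wu with correlation $0\le\rho<1$, Gaussian noise, a fixed true model, and $p$ factors with $\log p=o(n)$. Their inconsistency theorem gives sufficient conditions for failure in three examples. We give a necessary and sufficient condition for every model, boundary cases included. Its main ingredient is an acyclicity property of the graph of active effects, and we call models with this property \emph{ordered}. For independent factors, the whole condition becomes a counting rule on this graph. For main effect, sibling and cousin models, we solve it at every $\rho$. The failure threshold for six cousins drops from $0.29$ to its exact value, about $0.206$, and the reported failure for two main effects turns out not to occur. Finally, \texttt{cmenet}, when suitably tuned and started from the LASSO, is shown to be selection consistent for every ordered model.
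\end{abstract}

\section{Introduction}

This paper asks when the LASSO \citep{Tib1996} finds the right model among \textit{main effects} (MEs) and \textit{conditional main effects} (CMEs). For two-level factors $A$ and $B$, the covariate of the CME $A|B+$ agrees with that of $A$ on the runs where $B$ is high, and vanishes on the other runs. A CME therefore describes a factor, such as a gene, that acts in only one context.

\citet{Wu2015} introduced CMEs to separate aliased effects in designed experiments, and \citet{SW2017} turned the idea into a method of analysis. \citet{MW2019} moved to observational data and proposed the bi-level method \texttt{cmenet}. \citet{XD2026} recently added adaptive weights and covered generalized linear models. The theoretical case for such methods is Theorem~2 of \citet{MW2019}, which lists three situations where the LASSO is said to be inconsistent. That theorem does not say when the LASSO succeeds, or whether \texttt{cmenet} succeeds where the LASSO fails. To our knowledge it has not been sharpened since.

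We replace the list by a classification. For any fixed model and any latent correlation $\rho\in[0,1)$, the LASSO is consistent exactly when the model is \textit{ordered} and a strict irrepresentability inequality holds. We make this condition explicit for all models when $\rho=0$, and for all ME, sibling and cousin models when $\rho$ is arbitrary. This sharpens two parts of the earlier theorem and disproves the third. We then prove that a warm-started \texttt{cmenet} needs only the first of the two conditions.

Our tools come from the general theory of $l_1$ methods. Irrepresentability is studied in \citet{ZY2006}, and we use the primal--dual argument of \citet{Wai2009}. Certificates for $l_1$ uniqueness are due to \citet{Fuc2004}, \citet{GHS2011} and \citet{ZYC2015}. \citet{SH2017} and \citet{ST2022} describe the models accessible to the LASSO through faces of polytopes. \citet{TB2022} show, for fixed designs in general position, that $l_1$ uniqueness governs the thresholded LASSO. The new work here is to solve these conditions for CMEs and to settle the ties in them. Ties matter because CME covariates obey exact linear relations at every sample size.

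Section 2 fixes the setting and recalls the earlier theorem. Section 3 introduces ordered models. Section 4 gives the exact conditions for the LASSO, Section 5 treats \texttt{cmenet}, and Section 6 concludes. All proofs are in the Appendix.

\section{Background and motivation}

\subsection{CMEs and CME groups}

Let $x_1,\dots,x_p\in\{-1,+1\}$ be the factor levels of one run. We write $J$ for the ME of factor $j$.

\begin{definition}[Features]
For $j\ne k$ and a level $e\in\{-1,+1\}$, the ME $J$ and the CME $J|Ke$ have the features
\begin{equation}\label{eq:feat}
\phi_J=x_j,\qquad \phi_{J|Ke}=\tfrac12(x_j+e\,x_jx_k).
\end{equation}
\end{definition}

Here $J$ is the \textit{parent} and $K$ is the \textit{conditioned effect}. Following \citet{SW2017} and \citet{MW2019}, CMEs with a common parent are \textit{siblings}, CMEs with a common conditioned effect are \textit{cousins}, and $J|K+$ and $J|K-$ are \textit{twins}. The \textit{sibling group} of $j$ consists of $J$ and all CMEs with parent $J$.

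\subsection{The latent model and its covariances}

In the latent model, $x_j=\sgn z_j$, where the $z_j$ are jointly normal with mean zero, unit variance and common correlation $\rho$. We take $0\le\rho<1$ throughout, since all factors coincide at $\rho=1$. Conditioning on the common normal factor gives a symmetric random variable $M\in(-1,1)$, given which the $x_j$ are independent with mean $M$. Put
\[
r=\E M^2=\frac{2\sin^{-1}\rho}{\pi},\qquad m_4=\E M^4\in[r^2,r],\qquad \kappa=\sqrt{2-r^2}\in(1,\sqrt2\,].
\]
Distinct MEs have covariance $r$, and every ME is uncorrelated with every product $x_jx_k$. Two such products have covariance
\begin{equation}\label{eq:cov}
1-r^2,\qquad r-r^2,\qquad m_4-r^2
\end{equation}
when they share two, one and no factors, respectively. The standard deviation $w_i$ of $\phi_i$ is thus $1$ for an ME and $\kappa/2$ for a CME.

\subsection{Selection consistency}\label{sec:setting}

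The following assumptions hold in all our results. We observe $n$ independent runs from the latent model, with responses $b_0+\sum_i b_i\phi_i+\varepsilon$. The noise is $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and is independent of the factors. The vector $b\neq0$ is fixed and involves only the first $p_0$ factors. The number $p=p_n\ge p_0+2$ may be fixed or may grow, with $\log p=o(n)$. A \textit{model} is a sign vector $\zeta=\sgn b$. Its active set is $\cA$, and $q=|\cA|$.

Let $y$ be the centered response. Let $X$ contain all ME and CME columns, each centered and divided by its sample standard deviation $\hat w_i$, so that $\|X_i\|_2^2=n$. (All $\hat w_i$ are positive with probability tending to one.) On this scale the true coefficients are $\beta_i^*=\hat w_ib_i$. A LASSO solution is a minimizer of
\[
\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1 .
\]
We say that the LASSO \textit{recovers} $\zeta$ at $\lambda$ if every solution has sign vector $\zeta$. A positive sequence $\lambda_n$ is \textit{regular} if $\lambda_n\to0$ and $n\lambda_n^2/\log p\to\infty$.

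\begin{definition}[Consistency]
The LASSO is \textup{consistent} for $\zeta$ if, for every $b$ with sign $\zeta$ and every regular $\lambda_n$, it recovers $\zeta$ at $\lambda_n$ with probability tending to one. It is \textup{inconsistent} for $\zeta$ if, for every such $b$,
\[
\limsup_{n\to\infty}\Prob(\text{the LASSO recovers $\zeta$ at some }\lambda>0)<1 .
\]
\end{definition}

Inconsistency in this sense rules out every data-driven choice of $\lambda$. Theorem~2 of \citet{MW2019} asserts inconsistency for (a) a model of $q\ge3$ siblings when $\rho\ge0$, (b) a model of two MEs when $\rho\ge0.27$, and (c) a model of $q\ge6$ cousins when $\rho\ge0.29$. The models used to prove (a) and (c) have positive coefficients, with one CME conditioned at level $+$ and the others at level $-$.

\section{Ordered models}

\subsection{The graph of a model}

Draw an arrow $j\to k$ for each active CME $J|Ke$. A pair $\{j,k\}$ is \textit{mutual} if it carries arrows in both directions, and all other arrows are \textit{one-way}. The \textit{blocks} are the connected components of the graph of mutual pairs. A factor in no mutual pair is a block by itself.

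\begin{definition}[Ordered model]
A model is \textup{ordered} if the following conditions hold.
\begin{enumerate}
\item[\textup{(O1)}] No two twins are both active, and the active effects in the sibling group of each $j$ have a common sign $s_j$.
\item[\textup{(O2)}] The mutual pairs form a forest, and $s_je=s_ke'$ whenever $J|Ke$ and $K|Je'$ are both active.
\item[\textup{(O3)}] No arrow points to a factor whose ME is active.
\item[\textup{(O4)}] The one-way arrows form no directed cycle or loop on the blocks.
\end{enumerate}
\end{definition}

Without mutual pairs, (O2) is void and (O4) says that the graph is acyclic. For instance, the active sets $\{A|B+,\,B|C+,\,C|A+\}$ and $\{A|B+,\,B\}$ are not ordered under any choice of signs.

\subsection{Why order matters}

The definition does not involve $\rho$. At every $\rho$, it decides whether the true model can be read from the LASSO fit.

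\begin{theorem}[Ordered and unordered models]\label{thm:order}
Let $\zeta$ be any model.
\begin{enumerate}
\item[\textup{(a)}] If $\zeta$ is ordered and $\lambda_n$ is regular, there is a constant $C$ such that, with probability tending to one, every LASSO solution satisfies $\|\hat\beta-\beta^*\|_1\le C\lambda_n$.
\item[\textup{(b)}] If $\zeta$ is not ordered, the following holds with probability bounded away from zero for large $n$. For every response vector and every $\lambda>0$, some LASSO solution omits an active effect or gives it the wrong sign.
\end{enumerate}
\end{theorem}

\noindent In case (a), discarding the estimates below $\sqrt{\lambda_n}$ in magnitude recovers $\zeta$. In case (b), no threshold can repair the faulty solution. For a natural class of models, order is also a condition of identifiability, unrelated to the choice of penalty.

\begin{proposition}[Sparsest representations]\label{prop:sparse}
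Suppose $\zeta$ has no active ME and at most one active CME on each pair of factors. Then $\zeta$ is ordered if and only if, for every $b$ with sign $\zeta$, no other vector with at most $q$ nonzero entries gives the same function $\sum_ib_i\phi_i$.
\end{proposition}

\section{LASSO: Exact conditions}

\subsection{A criterion for all models}

Let $\Sigma$ be the correlation matrix of the features. For an ordered model, $\Sigma_{\cA\cA}$ is invertible (Lemma~\ref{lem:cert} in the Appendix), and we put
\[
\eta=\max_{i\notin\cA}\big|\Sigma_{i\cA}\Sigma_{\cA\cA}^{-1}\zeta_\cA\big| .
\]
By exchangeability, $\eta$ does not depend on $p\ge p_0+2$.

\begin{theorem}[Dichotomy]\label{thm:dich}
If $\zeta$ is ordered and $\eta<1$, the LASSO is consistent for $\zeta$. In every other case, including $\eta=1$, it is inconsistent. If $\zeta$ is ordered, $\eta>1$ and $p\to\infty$, the probability of recovery at some $\lambda>0$ tends to zero.
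\end{theorem}

\noindent So whenever a condition for consistency below fails, the LASSO is inconsistent in the strong sense of Section~\ref{sec:setting}.

\subsection{Independent factors}

Call a block \textit{anchored} if it contains an active ME. For any other block $\mathcal B$, let $m_{\mathcal B}$ count the pairs of factors that carry an active CME with parent in $\mathcal B$. The \textit{load} of the block is $\ell_{\mathcal B}=m_{\mathcal B}/|\mathcal B|$.

\begin{theorem}[All models at $\rho=0$]\label{thm:zero}
Let $\rho=0$. The LASSO is consistent for $\zeta$ if and only if $\zeta$ is ordered, every unanchored block has load below $1+\sqrt2$, and the load strictly decreases along every one-way arrow between unanchored blocks.
\end{theorem}

\noindent Without mutual pairs, the load of a factor is its number of active children. A parent whose ME is inactive may then have at most two active children, and it must have more than each factor on which they are conditioned. Three siblings break the first rule, which is the known example. The second rule already excludes the two-effect chain $\{A|B+,\,B|C+\}$. In contrast, any number of non-twin siblings is selected consistently if their parent is active and all signs agree.

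\subsection{Main effects, siblings and cousins}

We now let $\rho\in[0,1)$ be arbitrary and return to the three families of \citet{MW2019}.

\begin{theorem}[Main effects and siblings]\label{thm:sib}\leavevmode
\begin{enumerate}
\item[\textup{(a)}] The LASSO is consistent for every model that consists of MEs only.
\item[\textup{(b)}] It is consistent for a model of $q$ siblings if and only if there are no twins, all signs agree, and one of the following holds:
\begin{enumerate}
\item[\textup{(i)}] all conditioning levels agree and $q(1-r\kappa)<1+\kappa$;
\item[\textup{(ii)}] $q=2$, the two levels differ, and $\rho<\sin(\pi/10)\approx0.309$.
\end{enumerate}
\end{enumerate}
The inequality in \textup{(i)} always holds for $q\le2$. For $q\ge3$ it holds exactly when $\rho$ exceeds a threshold $\rho_q^{\rm sib}\in(0,1)$.
\end{theorem}

Part (a) contradicts Theorem~2(b) of \citet{MW2019}. Their proof takes the active effects $A$ and $-B$, but uses the correlation of $A|B-$ with $B$ where the correlation with $-B$ is needed. This turns the correct irrepresentability value $1/\kappa<1$ into $(1+r)/\{(1-r)\kappa\}$. Part (b) shows that two siblings can be enough for failure. It also shows that correlation \textit{helps} when the levels agree.

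Consider next $q$ cousins $J|Ae_j$ with signs $s_j$. Let $q_e$ be the number of cousins at level $e$, and let $S_e$ be the sum of their signs. Define $H_+$ and $H_-$ by the two linear equations
\begin{equation}\label{eq:H}
(2-r+2rq_e)H_e-rH_{-e}=2rS_e,\qquad e=\pm .
\end{equation}
When there are no twins, put $a_j=e_j(s_j-H_{e_j})$ for each parent $j$, and $a_k=0$ for the other factors. Let $\theta=(r-m_4)/(r-r^2)\in[0,1]$, with $\theta=0$ at $\rho=0$, and let
\[
F(m,m')=(1+r)\Big\{(1+rm)\Big(2-\frac r{1+rm'}\Big)-r\Big\}.
\]

\begin{theorem}[Cousins]\label{thm:cou}
The LASSO is inconsistent for a cousin model with twins. For cousin models without twins, the following hold.
\begin{enumerate}
\item[\textup{(a)}] It is consistent if and only if, for every parent $j$ and every factor $k$ other than $j$ and $A$,
\begin{equation}\label{eq:cou}
\begin{gathered}
|H_++H_-|<1+s_jH_{-e_j}<2/\kappa,\\
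\big|\theta r(a_j+a_k)+(1-\theta)(H_+-H_-)\big|<1-s_jH_{-e_j}.
\end{gathered}
\end{equation}
\item[\textup{(b)}] Suppose all signs agree. If all levels agree, the LASSO is consistent. If the two levels occur $m\ge m'\ge1$ times, it is consistent if and only if $F(m,m')<\kappa(\kappa+1)$.
\item[\textup{(c)}] For $q\ge2$, it is consistent for all twin-free models of $q$ cousins if and only if
\begin{equation}\label{eq:worst}
(q-1)\,r(2+r)<\sqrt{2-r^2}.
\end{equation}
When \eqref{eq:worst} fails, it is inconsistent for the model with equal signs and level counts $q-1$ and $1$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:worst} has the form $\rho<\rho_q^{\rm cou}$, where $\rho_q^{\rm cou}\sim\pi/(2\sqrt2\,q)$ as $q\to\infty$. Table~\ref{tbl} lists some values. The earlier failure region, $q\ge6$ and $\rho\ge0.29$, thus grows to $q\ge2$ and $\rho\ge\rho_q^{\rm cou}$, and without twins it cannot grow further. In particular, five cousins can fail below $0.29$.

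\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}
\toprule
$q$&2&3&4&5&6&10\\
\midrule
$\rho_q^{\rm cou}$&0.730&0.455&0.325&0.252&0.206&0.118\\
$\rho_q^{\rm sib}$&--&0.219&0.443&0.573&0.656&0.812\\
\bottomrule
\end{tabular}
\caption{Rounded thresholds. All twin-free cousin models are selected consistently below $\rho_q^{\rm cou}$. Siblings with one sign and one level are selected consistently above $\rho_q^{\rm sib}$.}
\label{tbl}
\end{table}

\section{\texttt{cmenet}: Selection consistency}

Algorithm~1 of \citet{MW2019} has positive parameters $\lambda_s,\lambda_c,\gamma,\tau$, with $\tau+1/\gamma<1/2$. It cycles through the effects and replaces $\beta_i$ by $T(z_i)$, where $z_i=\beta_i+X_i^T(y-X\beta)/n$. We need only two properties of its threshold function:
\begin{equation}\label{eq:T}
T(z)=0\ \text{ if }|z|<\Delta_{\mathcal S}+\Delta_{\mathcal C},\qquad
T(z)=z\ \text{ if }|z|\ge\gamma\max(\lambda_s,\lambda_c).
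\end{equation}
The slopes are evaluated at the current iterate. With $\mathcal S$ the sibling group of effect $i$,
\[
\Delta_{\mathcal S}=\lambda_s\exp\Big\{-\frac\tau{\lambda_s}\sum_{k\in\mathcal S}\int_0^{|\beta_k|}\Big(1-\frac t{\lambda_s\gamma}\Big)_+dt\Big\},
\]
and $\Delta_{\mathcal C}>0$ is the analogous slope for the cousin group.

\begin{theorem}[Consistency of warm-started \texttt{cmenet}]\label{thm:cmenet}
Let $\zeta$ be ordered and $\lambda_n$ regular. Fix $\gamma$ and $\tau$, and let $\lambda_s,\lambda_c\to0$ with $\lambda_s/\lambda_n\to\infty$. Start the algorithm at any LASSO solution with penalty $\lambda_n$. With probability tending to one, all iterates from the end of the first cycle onward have sign vector $\zeta$, and they converge to the least squares fit on $\cA$, which also has sign vector $\zeta$.
\end{theorem}

\noindent This covers the chain above, all twin-free siblings of one sign, and all twin-free cousins, at every $\rho<1$. In particular, it covers the sibling and cousin examples that motivated \texttt{cmenet}. The idea of reaching the oracle fit from a LASSO start is taken from \citet{FXZ2014}. The result is specific to this start and to these rates of tuning.

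\section{Conclusion and future work}

Under the latent model, the LASSO can fail for two different reasons. If the true model is not ordered, another representation of the same function has no larger $l_1$ norm, and thresholding does not help. If the model is ordered but $\eta\ge1$, the fit is accurate and only its small spurious coefficients are at fault. Thresholding or a \texttt{cmenet} cycle removes them.

Several questions remain. Our true model is fixed, so the sample size needed for growing groups is not determined. For $\rho>0$ and models outside the three families, Theorem~\ref{thm:dich} requires computing $\eta$, and a graphical rule would be useful. We have also not analyzed \texttt{cmenet} started from zero or tuned by cross-validation.

\appendix

\section{Certificates and proof of Proposition \ref{prop:sparse}}

Every level combination has positive probability. Hence features are linearly dependent as centered random variables exactly when they are dependent as polynomials. To numbers $u_j$ and $v_{jk}=v_{kj}$ we attach the \textit{scores}
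\[
g_J=u_j,\qquad g_{J|Ke}=(u_j+ev_{jk})/\kappa .
\]
Thus $g_i$ is the value at $\phi_i/w_i$ of the linear functional $x_j\mapsto u_j$, $x_jx_k\mapsto v_{jk}$. We call $(u,v)$ a \textit{certificate} if $g_\cA=\zeta_\cA$ and $|g_i|\le1$ for all $i$. It is \textit{strict} if $|g_i|<1$ for $i\notin\cA$. We use the following known result, stated for the dictionary $\{\phi_i/w_i\}$.

\begin{lemma}[{\citealp[Theorem 2 of the arXiv version]{ZYC2015}}]\label{lem:zyc}
The vector $b$ is the unique minimizer of $\sum_iw_i|b_i'|$ subject to $\sum_ib_i'\phi_i=\sum_ib_i\phi_i$ if and only if the active features are linearly independent and a strict certificate exists.
\end{lemma}

In an ordered model, (O3) makes each anchored block a single factor with no incoming arrow. Call a block \textit{idle} if it is a single factor whose sibling group is inactive. Call the remaining unanchored blocks \textit{free}.

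\begin{lemma}\label{lem:cert}\leavevmode
\begin{enumerate}
\item[\textup{(a)}] Let $\zeta$ be ordered. The equations $g_\cA=\zeta_\cA$ hold if and only if there are heights $h_{\mathcal B}$, equal to $1$ on anchored blocks, such that
\begin{equation}\label{eq:heights}
u_j=s_jh_{\mathcal B},\qquad v_{jk}=s_je(\kappa-h_{\mathcal B})
\end{equation}
for each $j$ in a non-idle block $\mathcal B$ and each active $J|Ke$. Suppose that the other coordinates and the heights of idle blocks are zero, and that $0<h_{\mathcal B}<\kappa$ on free blocks. Then $(u,v)$ is a strict certificate if and only if $h_{\mathcal B}<1$ on free blocks and the height strictly decreases along one-way arrows.
\item[\textup{(b)}] A model is ordered if and only if its active features are linearly independent and it has a strict certificate.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The equation for an active $J|Ke$ reads $v_{jk}=s_je(\kappa-s_ju_j)$. By (O2), the two equations on a mutual pair force $s_ju_j=s_ku_k$. This gives \eqref{eq:heights}.

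The inactive MEs have $|g_i|<1$ exactly when the free heights are below $1$. In that case all scores on a pair with no active CME are at most $1/\kappa$ in magnitude. Write $h_j$ for the height of the block of $j$. The twin of an active $J|Ke$ has absolute score $|\kappa-2h_j|/\kappa<1$. For a one-way arrow $j\to k$, the larger absolute score of $K|J\pm$ is $(h_k+\kappa-h_j)/\kappa$, which is below $1$ exactly when $h_k<h_j$.

(b) If $s_je=s_ke'$, then \eqref{eq:feat} gives
\begin{equation}\label{eq:mutual}
s_j\phi_{J|Ke}-s_k\phi_{K|Je'}=\tfrac12(s_jx_j-s_kx_k).
\end{equation}
Let $\zeta$ be ordered. Anchored blocks are sources and idle blocks are sinks, so by (O4) we can choose heights that make the certificate in (a) strict. Now take a vanishing combination of active features. The coefficients of the products $x_jx_k$ show that it contains no one-way CME, and that each mutual pair contributes a multiple of \eqref{eq:mutual}. These differences are independent over a forest, and by (O3) they involve no active ME. So the combination is trivial.

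Conversely, assume independence and let $(u,v)$ be a strict certificate. Put $h_j=|u_j|\le1$. The CME constraints say that $\max(h_j,h_k)+|v_{jk}|\le\kappa$. If $J|Ke$ is active with sign $s$, it follows that
\[
su_j=h_j,\qquad sev_{jk}=\kappa-h_j>0,\qquad h_k\le h_j .
\]
If $h_j=0$, all four CMEs on the pair have absolute score $1$. They are then all active, which contradicts independence. So $h_j>0$, $s=\sgn u_j$ and $se=\sgn v_{jk}$. This proves (O1) and the sign rule in (O2).

By strictness, the pair is mutual exactly when $h_k=h_j$. Thus $h$ is constant on blocks and strictly decreases along one-way arrows, which proves (O4). Summing \eqref{eq:mutual} around a cycle of mutual pairs would give a dependence, so (O2) holds. Finally, if $J|Ke$ and $K$ were both active, then $h_j=h_k=1$. All four effects in \eqref{eq:mutual} would be active, again a dependence. This proves (O3).
\end{proof}

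\begin{proof}[Proof of Proposition \ref{prop:sparse}]
The function $\sum_ib_i\phi_i$ contains exactly $q$ products $x_jx_k$. A representation with at most $q$ terms must use one CME on each of these pairs, with the same absolute coefficient as in $b$, and nothing else. It therefore has the same weighted $l_1$ norm as $b$. If $\zeta$ is ordered, Lemmas \ref{lem:zyc} and \ref{lem:cert} show that it equals $b$.

If $\zeta$ is not ordered, take $b=\zeta$. If two siblings have opposite signs, use the identity
\[
\phi_{J|Ke}-\phi_{J|Le'}=\phi_{J|L(-e')}-\phi_{J|K(-e)} .
\]
Otherwise there is a directed cycle. Its arrow $j\to k$ contributes $(s_jx_j\pm x_jx_k)/2$. Replace this term by $(s_kx_k\pm x_jx_k)/2$, which is a signed CME with parent $K$. The sum around the cycle is unchanged. In both cases we obtain a second representation with $q$ terms.
\end{proof}

\section{Proof of Theorem \ref{thm:order}}

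Write $\hat\Sigma=X^TX/n$. The features are bounded and $\log p=o(n)$. By Hoeffding's inequality and a union bound, $\hat w_i-w_i$ and $\hat\Sigma_{ik}-\Sigma_{ik}$ tend to zero in probability, uniformly in $i$ and $k$. Also $\nu_n=\|X^T\varepsilon/n\|_\infty=O_P(\sqrt{\log p/n})$, which is $o_P(\lambda_n)$ for regular $\lambda_n$. Constants $C$ may depend on $b$, $\rho$ and $\sigma$, and may change from line to line.

\subsection*{Part (a)}
Take the strict certificate built in Lemma~\ref{lem:cert}. It has finitely many nonzero coordinates, and its inactive scores are at most $1-2\delta$ in magnitude, for some $\delta>0$ that does not depend on $p$. With $\xi_j=x_j-M$, define the bounded random variable
\[
f=\frac{\sum_ju_j\xi_j}{1-r}+\frac{\sum_{j<k}v_{jk}\xi_j\xi_k}{\E(1-M^2)^2}.
\]
Conditioning on $M$ and using $\E\{M(1-M^2)\}=0$ gives $\Cov(f,x_j)=u_j$ and $\Cov(f,x_jx_k)=v_{jk}$ for all $j\ne k$. Let $\mathbf f\in\mathbb R^n$ hold the values of $f$ on the $n$ runs. Then $X_i^T\mathbf f/n-g_i\to0$ in probability, uniformly in $i$. Put
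\[
\hat{\mathbf f}=\mathbf f+X_\cA\hat\Sigma_{\cA\cA}^{-1}(\zeta_\cA-X_\cA^T\mathbf f/n).
\]
With probability tending to one, $X_\cA^T\hat{\mathbf f}/n=\zeta_\cA$, $|X_i^T\hat{\mathbf f}/n|\le1-\delta$ for $i\notin\cA$, and $\|\hat{\mathbf f}\|_2\le C\sqrt n$.

We finish as in \citet{GHS2011}. Let $D=\hat\beta-\beta^*$, $R=\|XD\|_2/\sqrt n$ and $U=\|D_{\cA^c}\|_1$. Then
\[
\|\hat\beta\|_1-\|\beta^*\|_1\ge\zeta_\cA^TD_\cA+U\ge\hat{\mathbf f}^TXD/n+\delta U\ge\delta U-CR .
\]
Also $\|D_\cA\|_1\le C\|X_\cA D_\cA\|_2/\sqrt n\le C(R+U)$. Comparing the LASSO objective at $\hat\beta$ and $\beta^*$ gives
\[
R^2/2+\lambda_n\delta U\le C\lambda_nR+C\nu_n(R+U).
\]
Since $\nu_n=o_P(\lambda_n)$, we get $R^2+\lambda_n\delta U\le C\lambda_nR$ with probability tending to one. Hence $R$, $U$ and $\|D\|_1$ are all at most $C\lambda_n$.

\subsection*{Part (b)}
Work with the first $p_0+2$ factors. Let $\mathcal Z=\{z:\sum_iz_i\phi_i=0\}$, and for weights $w'$ let
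\[
L(z;w')=\sum_{i\in\cA}w_i'\zeta_iz_i+\sum_{i\notin\cA}w_i'|z_i| .
\]
This is the derivative of the weighted $l_1$ norm at $b$ in direction $z$. By Lemmas \ref{lem:zyc} and \ref{lem:cert}, some nonzero $z\in\mathcal Z$ has $L(z;w)\le0$. We claim that it can be chosen with
\begin{equation}\label{eq:claim}
\liminf_{n\to\infty}\Prob\{L(z;\hat w)\le0\}>0 .
\end{equation}
If some $z\in\mathcal Z$ has $L(z;w)<0$, the law of large numbers proves this.

Otherwise $L(\cdot\,;w)\ge0$ on $\mathcal Z$, and our $z$ has $L(z;w)=0$. Then $b$ is a minimizer of the problem in Lemma~\ref{lem:zyc}, and the subgradient condition supplies a certificate with scores $g$. Since $\sum_iw_ig_iz_i=0$, we have $\sum_{i\notin\cA}w_i(|z_i|-g_iz_i)=0$. Thus $|g_i|=1$ on the support of $z$, and
\[
L(z;w')=\sum_ic_iw_i'\quad\text{for all }w',\qquad\text{where }c_i=g_iz_i .
\]
For a CME $i=J|Ke$ with $|g_i|=1$, the bound $|u_j|\le1<\kappa$ forces $g_ie=\sgn v_{jk}$. The coefficient of $x_jx_k$ in $\sum_iz_i\phi_i$ vanishes, so the $c_i$ sum to zero over the CMEs on each pair. As $L(z;w)=0$, they also sum to zero over the MEs. By exchangeability and the symmetry $x\mapsto-x$, the variable $\hat w_i$ has one law for all CMEs and one law for all MEs. Therefore $\E L(z;\hat w)=0$ for every $n$.

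Let $V_n$ collect the sample means of the $x_j$ and $x_jx_k$, minus their expectations. Then $\sqrt nV_n$ converges in law to a nondegenerate normal vector $V$, and each of its moments is bounded in $n$. With bars denoting sample means,
\[
\hat w_J^2=1-\bar x_j^2,\qquad \hat w_{J|Ke}^2=\tfrac12(1+e\bar x_k)-\tfrac14(\bar x_j+e\,\overline{x_jx_k})^2 .
\]
So $L(z;\hat w)=\Lambda(V_n)$, where $\Lambda$ is bounded on the possible values of $V_n$, is analytic near $0$, and has $\Lambda(0)=0$. If $\Lambda$ vanishes near $0$, then \eqref{eq:claim} is clear. If not, let $\Lambda_d$ be its lowest nonzero homogeneous Taylor term, of degree $d$. The variables $n^{d/2}\Lambda(V_n)$ converge in law to $\Lambda_d(V)$. They are uniformly integrable because $|\Lambda(V_n)|\le C\|V_n\|^d$. Hence $\Lambda_d(V)$ has mean zero. It is almost surely nonzero, so it is negative with positive probability. This proves \eqref{eq:claim}.

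Now suppose that $L(z;\hat w)\le0$ and all $\hat w_i>0$. Then $\zeta_iz_i<0$ for some $i\in\cA$. Let $\hat\beta$ be a LASSO solution with $\sgn\hat\beta_\cA=\zeta_\cA$; if there is none, we are done. Move from $\hat\beta$ in the direction $(\hat w_iz_i)_i$ until an active coordinate first reaches zero, at time $t$. The fitted values do not change, and the $l_1$ norm increases by at most $tL(z;\hat w)\le0$. The new point is a solution that omits an active effect. \qed

\section{Proof of Theorem \ref{thm:dich}}

Unordered models are covered by Theorem~\ref{thm:order}(b), so let $\zeta$ be ordered. Let $P$ be the projection onto the columns of $X_\cA$, and put
\[
g_i=\Sigma_{i\cA}\Sigma_{\cA\cA}^{-1}\zeta_\cA,\qquad
\hat g_i=\hat\Sigma_{i\cA}\hat\Sigma_{\cA\cA}^{-1}\zeta_\cA,\qquad
N_i=X_i^T(I-P)\varepsilon/n .
\]
By the KKT conditions, a solution with sign $\zeta$ must satisfy
\begin{equation}\label{eq:kkt}
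\hat\beta_\cA=\beta_\cA^*+\hat\Sigma_{\cA\cA}^{-1}(X_\cA^T\varepsilon/n-\lambda\zeta_\cA),\qquad
|\lambda\hat g_i+N_i|\le\lambda\quad(i\notin\cA).
\end{equation}
Conversely, if this $\hat\beta_\cA$ has sign $\zeta_\cA$ and the inequalities are strict, it gives the unique solution \citep{Wai2009}. If $\eta<1$ and $\lambda_n$ is regular, both requirements hold with probability tending to one, because $\max_i|\hat g_i-g_i|=o_P(1)$ and $\max_i|N_i|=o_P(\lambda_n)$.

Let $\eta\ge1$, and fix an inactive effect $o$ with $|g_o|=\eta$. The feature $\phi_o$ is not in the span of the active features. If it were, $g_o$ would equal its score under a strict certificate, and so $|g_o|<1$. Hence, given $X$, the variable $\sqrt nN_o$ is centered normal with a variance that converges to a positive limit.

Recovery at $\lambda$ requires $\lambda\le\|X^Ty/n\|_\infty\le\|y\|_2/\sqrt n$, and the last quantity is at most $C$ with probability tending to one. Since $\hat g_o-g_o=O_P(n^{-1/2})$, we may enlarge $C$ so that $\sgn(g_o)\hat g_o\ge1-C/\sqrt n$ with probability at least $1/2$. This event depends on $X$ only. On these two events, \eqref{eq:kkt} implies $\sgn(g_o)\sqrt nN_o\le C^2$, whatever the value of $\lambda$. Given $X$, that inequality fails with probability bounded away from zero. This proves inconsistency.

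Finally, let $\eta>1$ and $p\to\infty$. Fix $m$ MEs of factors beyond the first $p_0$. By \eqref{eq:kkt}, recovery implies $\lambda(|\hat g_o|-1)\le|N_o|$, and $|N_k|\le\lambda(1+|\hat g_k|)$ for each of these MEs. Outside an event of vanishing probability, it therefore implies $\max_k|N_k|\le C|N_o|$, where $C$ does not depend on $m$. The variables $\xi_k=x_k-M$ are uncorrelated with each other, with $M$ and with the active features. So $(\sqrt nN_k)_k$ has a centered normal limit with covariance at least $\sigma^2(1-r)I_m$. For $t>0$ and standard normal $Z$, the upper limit of the recovery probability is thus at most
\[
\Prob(\sigma|Z|>t)+\Prob\big(\sigma\sqrt{1-r}\,|Z|\le Ct\big)^m .
\]
Let $m\to\infty$ and then $t\to\infty$. \qed

\section{Proof of Theorem \ref{thm:zero}}\label{app:zero}

We first restate $\eta<1$, for any $\rho$. For an ordered model, let $f$ be the unique combination of centered active features with $\Cov(f,\phi_i/w_i)=\zeta_i$ for $i\in\cA$. Put
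\begin{equation}\label{eq:uv}
u_j=\Cov(f,x_j),\qquad v_{jk}=\Cov(f,x_jx_k).
\end{equation}
The scores of $(u,v)$ are $\Sigma_{i\cA}\Sigma_{\cA\cA}^{-1}\zeta_\cA$. By Theorem~\ref{thm:dich}, the LASSO is consistent exactly when \eqref{eq:uv} is a strict certificate.

At $\rho=0$, the $x_j$ and $x_jx_k$ are centered and orthonormal, so $(u,v)$ is the coefficient vector of $f$. It lies in the row space of the system $g_\cA=\zeta_\cA$, and is therefore the solution of least Euclidean norm. By Lemma~\ref{lem:cert}(a), the unconstrained coordinates vanish and each free height minimizes $|\mathcal B|h^2+m_{\mathcal B}(\sqrt2-h)^2$. Thus
\[
h_{\mathcal B}=\frac{\sqrt2\,\ell_{\mathcal B}}{1+\ell_{\mathcal B}},
\]
and this also holds for idle blocks. The height increases strictly with the load, and equals $1$ at load $1+\sqrt2$. Lemma~\ref{lem:cert}(a) completes the proof. \qed

\section{Proof of Theorem \ref{thm:sib}}

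We check when \eqref{eq:uv} is a strict certificate.

\subsection*{Part (a)}
The model is ordered and $f$ is a combination of MEs, so $v=0$. An active factor has $u_j=\pm1$. An inactive one has $u_k=r\sum_{j\in\cA}\zeta_j/(1-r+rq)$, so $|u_k|<1$. Every CME has absolute score at most $1/\kappa<1$.

\subsection*{Part (b)}
Let $A$ be factor $1$. If the product terms of $f$ are $(1-r)^{-1}\sum_{k>1}a_kx_1x_k$, then \eqref{eq:cov} gives, for distinct $k,l>1$,
\begin{equation}\label{eq:star}
v_{1k}=a_k+d,\qquad v_{kl}=\theta r(a_k+a_l)+(1-\theta)d,\qquad\text{where }d=r\sum_ka_k .
\end{equation}

Twins or unequal signs violate (O1). Otherwise the model is ordered, and we may take the siblings to be $A|Ke_k$ with positive signs. Write $f=(1-r)^{-1}\sum_ka_k(e_kx_1+x_1x_k-r)$, and set $a_k=0$ for unused factors. Then $(1-r)u_1=\sum_ke_ka_k$, and $u_k=ru_1$ for $k>1$. With $\omega=\kappa-u_1$, the active equations are $a_k=e_k\omega-d$. Put $E=\sum_ke_k$ and $Q=q-rE^2/(1+rq)>0$. Summing the equations, first as they stand and then with weights $e_k$, gives
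\[
d=\frac{rE\omega}{1+rq},\qquad (1-r)u_1=Q\omega,\qquad u_1=\frac{\kappa Q}{Q+1-r}\in(0,\kappa).
\]
Hence $|d|<\omega$, each $e_ka_k$ is positive, and $\sum_k|a_k|=(1-r)u_1$.

All inactive CMEs have absolute score below $1$. On an active pair, $|u_1-\omega|<\kappa$ and $ru_1+\omega<\kappa$. On any other pair $\{1,k\}$, we have $u_1+|d|<\kappa$. On a pair with $k,l>1$, \eqref{eq:star} gives
\[
ru_1+|v_{kl}|\le ru_1+\max\{(1-r)u_1,|d|\}<u_1+\omega=\kappa .
\]
So consistency is equivalent to $u_1<1$. Since $(\kappa-1)(\kappa+1)=1-r^2$, this is the inequality $(1+r)Q<1+\kappa$.

If the levels agree, then $Q=q/(1+rq)$, which gives (i). If $q=2$ and the levels differ, then $Q=2$. The condition becomes $5r^2+4r<1$, that is $r<1/5$, which gives (ii). If $q\ge3$ and both levels occur, then $|E|\le q-2$, and the condition fails because
\[
Q\ge\frac{q+4r(q-1)}{1+rq}\ge\min(q,\,4-4/q)\ge\frac83>1+\sqrt2 .
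\]
Finally, the function $(1+\kappa)/(1-r\kappa)=2(1+\kappa)/(\kappa-r)^2$ has logarithmic derivative at least $\sqrt2-1/2$ in $r$. It therefore increases from $1+\sqrt2$ to infinity on $[0,1)$, which proves the last claim. \qed

\section{Proof of Theorem \ref{thm:cou}}

Twins violate (O1), and a cousin model without twins is ordered. Let $A$ be factor $1$.

\subsection*{Part (a)}
Write $f=\frac{\kappa}{2(1-r)}\sum_ja_j(e_jx_j+x_1x_j-r)$, with the $a_j$ as unknowns. Measure $u$ and $v$ in units of $\kappa/2$, so that the bound is $2/\kappa$ for MEs and $2$ for CMEs. Then \eqref{eq:star} holds. With $t=r\sum_je_ja_j/(1-r)$, we have $u_j=e_ja_j+t$ for a parent and $u_k=t$ for any other factor. Put $H_e=(t+ed)/2$. The active equations $u_j+e_jv_{1j}=2s_j$ give
\[
e_ja_j=s_j-H_{e_j},\qquad u_j=s_j+H_{-e_j},\qquad e_jv_{1j}=s_j-H_{-e_j}.
\]
The definitions of $t$ and $d$ give $(1-r)t+ed=2r(S_e-q_eH_e)$, which is \eqref{eq:H}. The matrix of \eqref{eq:H} is strictly diagonally dominant and has a nonnegative inverse. The equation for the larger $|H_e|$ shows that
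\begin{equation}\label{eq:max}
\max_e|H_e|\le\frac{rq}{1+r(q-1)}<1 .
\end{equation}
Thus $|u_j|=1+s_jH_{-e_j}$ and $|v_{1j}|=2-|u_j|$ for each parent $j$.

The three inequalities in \eqref{eq:cou} are now the strict constraints for $A|J\pm$, $J$ and $J|K\pm$, in that order. They give $|t|<|u_j|$, so they imply the constraints for the other MEs and for $K|J\pm$ when $k$ is not a parent. The twin of an active CME has absolute score $|H_{-e_j}|<1$. On a pair with no parent, $|u|+|v|\le|t|+|d|=2\max_e|H_e|<2$. This proves (a).

\subsection*{Preliminaries for parts (b) and (c)}
Fix a parent $j$. The conditions \eqref{eq:cou} are unchanged if we reverse all signs or all levels, so assume $s_j=e_j=+1$. Write $H=H_+$, $G=H_-$ and $\mu=2/\kappa-1>0$. Then $a_j=1-H>0$. Another parent $k$ has $a_k=1-H$, $-1-H$, $-1+G$ or $1+G$, according as its type $(s_k,e_k)$ is $(+,+)$, $(-,+)$, $(+,-)$ or $(-,-)$. Consider the conditions
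\[
\text{(I) }G<\mu,\qquad\text{(II) }2|G|-H<1,\qquad\text{(III) }r|a_j+a_k|<1-G\ \text{ for all }k\ne1,j .
\]
Condition (I) is part of \eqref{eq:cou}, so it is necessary. Since $H<1$, condition (II) gives $|H\pm G|<1\pm G$. As $\theta\in[0,1]$, the three conditions together imply \eqref{eq:cou} at $j$. We record three facts.

\emph{Fact 1: (II) and (III) hold if $q=2$, and also if all signs and all levels agree.} When all signs and levels agree, $G=rH/(2-r)\ge0$. When $q=2$ and the other cousin has type $(-,+)$, $(+,-)$ or $(-,-)$, equation \eqref{eq:H} gives $H=G=0$, $H=G=r$ or $H=-G=r/(1+r)$. In every case $|G|\le H$. This gives (II), and it gives (III) when $k$ is not a parent. For a parent $k$, we have $0\le r(a_j+a_k)\le d=H-G<1-G$.

\emph{Fact 2: a formula for positive signs.} If all signs are positive, \eqref{eq:H} gives
\begin{equation}\label{eq:pos}
(1+rq_+)(1-H_+)=(1+rq_-)(1-H_-),\qquad 1-H_e=\frac{2(1-r^2)}{F(q_e,q_{-e})}.
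\end{equation}
Since $1-\mu=2(1-r^2)/\{\kappa(\kappa+1)\}$, we have $H_e<\mu$ exactly when $F(q_e,q_{-e})<\kappa(\kappa+1)$. Moreover, $F(m,1)=\kappa^2+mr(2+r)$.

\emph{Fact 3: numerical bounds.} Suppose $mr(2+r)<\kappa$ with $m\ge2$. Using $\kappa\le\sqrt2$, we get $mr<1/\sqrt2<0.71$ and $r<0.31$, and hence $\mu<0.45$. If $m\ge3$, then $r<0.215$.

\subsection*{Part (b)}
Suppose all levels agree. From $\kappa\le2-r$ we get $G=rH/(2-r)\le\mu H<\mu$. So (I) holds, and Fact~1 applies.

Suppose both levels occur. By Fact~2, (I) holds at every parent exactly when $F(m,m')<\kappa(\kappa+1)$. Assume this inequality. Fact~1 covers $m=1$. For $m\ge2$ we have $F(m,1)\le F(m,m')$, so Fact~3 applies. Then $0\le G,H<0.45$, which gives (II). By \eqref{eq:pos}, $(1-H)/(1-G)<1.71/(1+r)$. Condition (III) follows from
\[
r|a_j+a_k|\le r\max\{2(1-H),\,1-G\}\le\frac{3.42\,r}{1+r}(1-G)<1-G .
\]

\subsection*{Part (c)}
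Condition \eqref{eq:worst} says that $F(q-1,1)<\kappa(\kappa+1)$. Its necessity and the last claim therefore follow from (b). Assume \eqref{eq:worst}, and take arbitrary signs and levels.

\emph{Condition (I).} For real $m\in[1,q]$,
\[
\frac{d}{dm}F(q-m,m)=r(1+r)\Big\{\frac{r(2+rq)}{(1+rm)^2}-2\Big\}\le0,
\]
because $r(q-1)<1$ and $r(3+r)<2(1+r)^2$. Since $q_+\ge1$, it follows that $F(q_-,q_+)\le F(q-1,1)$. The inverse matrix in \eqref{eq:H} is nonnegative, so $|G|$ is at most its value under positive signs. Fact~2 gives $|G|<\mu$.

Fact~1 now settles $q=2$. Let $q\ge3$. By Fact~3 and \eqref{eq:max}, we have $r<0.31$, $|G|<0.45$ and $|H|<1.02/1.71<0.6$.

\emph{Condition (II).} This is clear if $H\ge0$. Otherwise put $\alpha=|G|$ and $\alpha'=-H>0$, and suppose that $2\alpha+\alpha'\ge1$. Using $|S_-|\le q_-$ and $S_+\ge2-q_+$ in \eqref{eq:H}, we obtain
\[
2rq_-(1-\alpha)\ge2\alpha-r(\alpha+\alpha'),\qquad
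2rq_+(1-\alpha')\ge2\alpha'+r(4-\alpha-\alpha').
\]
Therefore
\[
2r(q-1)\ge2\Big\{\frac1{1-\alpha}+\frac1{1-\alpha'}-2\Big\}
+r\Big\{\frac{2-\alpha+\alpha'}{1-\alpha'}-\frac{\alpha+\alpha'}{1-\alpha}\Big\}.
\]
In the second brace, the first fraction is at least $1+2\alpha'$. The second fraction is at most $1+2\alpha'$, since $\alpha<1/2$. For the first brace, note that $2(1-\alpha)+(1-\alpha')\le2$. By the Cauchy--Schwarz inequality, this brace is at least $(\sqrt2+1)^2/2-2=\sqrt2-1/2$. So $r(q-1)>0.9$, which contradicts Fact~3.

\emph{Condition (III).} If $a_k\le0$, then
\[
r|a_j+a_k|\le r\max(a_j,|a_k|)<0.31\times1.6<0.55<1-G .
\]
Otherwise $k$ has type $(+,+)$ or $(-,-)$, and there are three cases.
\begin{itemize}
\item Let $q\ge4$. By (II), $1-H<2(1-G)$. Also $1+G<2.64(1-G)$, since $G<0.45$. Hence $r(a_j+a_k)<0.215\times4.64\,(1-G)<1-G$.
\item Let $q=3$, with $k$ of type $(+,+)$. Then $S_+\ge1$ and $q_-\le1$, so \eqref{eq:H} gives $H\ge0$ and $G\le2.6r/(2+r)<0.35$. Hence $2r(1-H)<0.62<1-G$.
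\item Let $q=3$, with $k$ of type $(-,-)$. Then $S_-\le0\le S_+$ and $q_\pm\ge1$, so $G$ and $-H$ are at most $0.6r/(2+r)<0.09$. Hence $r(2-H+G)<0.68<1-G$.
\end{itemize}
This proves (III) and completes the proof. \qed

\section{Proof of Theorem \ref{thm:cmenet}}

Let $\beta^{o}$ be the least squares fit on $\cA$. By Theorem~\ref{thm:order}(a), there is a constant $C_0\ge1$ such that the following hold with probability tending to one. The starting point and $\beta^o$ lie within $C_0\lambda_n$ of $\beta^*$ in $l_1$ norm, $\nu_n\le\lambda_n$, and both $\lambda_{\min}(\hat\Sigma_{\cA\cA})$ and $\min_{i\in\cA}|\beta_i^*|$ are at least $1/C_0$. We work on this event.

Fix any constant $C$, and suppose the current iterate has $\|\beta-\beta^*\|_1\le C\lambda_n$. Since $\hat\Sigma_{ii}=1$ and $|\hat\Sigma_{ik}|\le1$,
\begin{equation}\label{eq:z}
|z_i-\beta_i^*|\le\|\beta-\beta^*\|_1+\nu_n .
\end{equation}
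Each integral in $\Delta_{\mathcal S}$ is at most $\min(|\beta_k|,\gamma\lambda_s/2)$, so
\[
\Delta_{\mathcal S}\ge\lambda_s\exp\{-\tau(q\gamma/2+C\lambda_n/\lambda_s)\}.
\]
For large $n$ this exceeds $(C+1)\lambda_n$. Also $|z_i|\ge\gamma\max(\lambda_s,\lambda_c)$ for $i\in\cA$ and large $n$. By \eqref{eq:T}, the update then sets an inactive coordinate to zero and an active coordinate to $z_i$.

It remains to see that updates of this form keep the error below a fixed multiple of $\lambda_n$. In the first cycle, an inactive update does not increase $\|\beta-\beta^*\|_1+\nu_n$, and by \eqref{eq:z} an active update at most doubles it. So the error stays below $2^q(C_0+1)\lambda_n$, and the cycle ends with support in $\cA$. Later active updates are exact coordinate minimizations for least squares on $\cA$. They do not increase $\|X_\cA(\beta_\cA-\beta^o_\cA)\|_2$. The error therefore stays below $C_1\lambda_n$ throughout, where $C_1$ depends only on $q$ and $C_0$.

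Take $C=C_1$. By induction, every update has the stated form. Since $C_1\lambda_n\to0$, the active coordinates of the iterates and of $\beta^o$ have the correct signs. Finally, cyclic coordinate minimization of a positive definite quadratic converges to its minimizer, which here is $\beta^o$. \qed

\end{document}
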